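\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{assumption}[Lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\p}{\mathbb{P}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\Nor}{\mathcal{N}}

\title{The Strong Invariance Principle for $L^1$ Valued Time Series: A Simple Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the strong invariance principle for $\beta$-mixing $L^1$ valued time series on which the change point methodology of \cite{Bastian2025} is built. We show that this theorem is false as stated, and we give a short proof that covers every sequence satisfying its assumptions for which its conclusion is true. These are exactly the sequences whose long run covariance has the kind of regularity that the original assumptions require of the marginal covariance. The proof needs only classical coupling tools and does not invoke any earlier invariance principle or limit theorem. We also determine when the original assumptions suffice: if $\alpha$ is their smoothness exponent and $\tau$ their mixing parameter, they do so if and only if $\alpha>1/4-\tau/2$.
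\end{abstract}

\section{Introduction}
\label{sec1}

\textbf{Strong Approximation in $L^1$}
Let $(\epsilon_i)$ be a centered, strictly stationary sequence in $L^1=L^1[0,1]$ with partial sums $S_t=\sum_{1\le i\le t}\epsilon_i$ and long run covariance $C$. We say that the \emph{strong invariance principle} holds if an extension of the probability space carries an $L^1$ valued Brownian motion $B$ with covariance $C$ such that, for some $\gamma>0$, almost surely
\begin{equation}
\label{sip}
 \norm{S_t-B(t)}_1\le t^{1/2-\gamma}\qquad\text{for all sufficiently large }t.
\end{equation}
Theorem 2.2 of \cite{Bastian2025} asserts this under the assumptions A1) to A4) recalled in Section \ref{sec2}. It is the main probabilistic result of that paper, and the limits of its cusum statistics for classical and relevant hypotheses are derived from it.

\medskip
\textbf{Literature Review}
Strong approximations for mixing sequences in Banach spaces were developed by \cite{Kuelbs1980}, \cite{DehlingPhilipp1982} and \cite{Dehling1983}, following \cite{Berkes1979}. Their scheme is to form blocks, project to a finite dimensional space and couple the blocks with Gaussian vectors. We keep this scheme. The closest work is \cite{Bastian2025}, from which we take the projections by local averages. There the approximation itself is delegated to Theorem 3 of \cite{Dehling1983}. The hypothesis of that theorem is approached through the cotype 2 property of $L^1$, a Gaussian comparison inequality, a moment inequality for mixing sequences and chaining.

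Martingale approximation in the sense of \cite{Gordin1969} was used in $L^1$ by \cite{Dede2009}, \cite{Cuny2017} and \cite{Dedecker2017}. Like us, these authors control norms by integrated standard deviations. Their results include central limit theorems, weak invariance principles and an almost sure approximation with error $o(\sqrt{t\log\log t})$. Polynomial errors are obtained by \cite{Lu2022} in Hilbert spaces and by \cite{Kutta2025} for continuous functions, while \cite{Heinrichs2026} prove a weak invariance principle in Banach spaces under an entropy condition. We know of no other proof of the theorem considered here, and of no earlier correction.

\medskip
\textbf{Main Contributions}
\begin{enumerate}
\item[i)] We give a short direct proof of \eqref{sip} under A1), A2) and a regularity condition A5) on $C$.
\item[ii)] We show that, given A1) to A4), condition A5) is necessary for \eqref{sip}. Our proof therefore covers every true instance of the original theorem.
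\item[iii)] We show that A1) to A4) imply A5) if $\alpha>1/4-\tau/2$. For all other parameter values we give a counterexample, so the theorem cannot be proved in the generality in which it was stated.
\end{enumerate}

\textbf{Detailed Explanation of Contributions}
The simplification comes from Lemma \ref{Lem:Blocks}, which combines maximal coupling with Gordin's martingale. However the time axis is cut into blocks, the block sums can be replaced by \emph{independent} variables whose covariances are \emph{exact} multiples of $C$, at a \emph{bounded} cost per block. We therefore need no gaps between blocks and no comparison of Gaussian laws with different covariances. Moreover, the projection error in $L^1$ is bounded in terms of the covariance alone, by Minkowski's inequality, so neither cotype nor chaining is needed. What remains is a moment bound, for which we use the doubling idea of \cite{Ibragimov1962}, and one Lindeberg replacement with smoothing, as in \cite{Yurinskii1977}.

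\medskip
\textbf{Structure of the Paper}
Section \ref{sec2} states the corrected theorem and Section \ref{sec3} settles when the original assumptions are sufficient. Section \ref{sec4} contains the proofs. That of \eqref{sip} is complete at the end of Section \ref{sec42}.

\section{$L^1$ valued random variables}
\label{sec2}

For a real or $L^1$ valued random variable $X$ we write $[X]_q$ for the $L^q(\p)$ norm of $|X|$ or $\norm{X}_1$, respectively. The covariance of a centered $X$ is the form $T_X(l,l')=\E[l(X)l'(X)]$ on the dual of $L^1$, and $C=\lim_n n^{-1}T_{S_n}$. Functions are extended by zero outside $[0,1]$. The coefficient $\beta(k)$ is the supremum over $n$ of the total variation distance between the joint law of $(\epsilon_i)_{i\le n}$ and $(\epsilon_i)_{i\ge n+k}$ and the product of their laws.

We call a covariance $T$ \emph{$\kappa$-regular} if there is a Gaussian variable $G\sim\Nor(0,T)$ in $L^1$ and a constant $C_1$ with
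\[
 [G(\cdot)-G(\cdot+y)]_2\le C_1y^\kappa\qquad\text{for all }y>0.
\]
The first four of the following conditions are those of \cite{Bastian2025}.

\begin{assumption}\leavevmode
\begin{enumerate}
\item[A1)] $[\epsilon_1]_{2+\delta}<\infty$ for some $\delta>0$.
\item[A2)] For some $\nu>0$ and $\tau\in(1/(2+2\delta),1/2)$,
\[
 \beta(k)\le k^{-(1+\nu)(1+2/\delta)},\qquad \sum_{k\ge1}k^{1/(1/2-\tau)}\beta(k)^{\delta/(2+\delta)}<\infty .
\]
\item[A3)] $\int_0^1\E[\epsilon_1(x)^2]^{1/2}dx<\infty$.
\item[A4)] The marginal covariance $T_{\epsilon_1}$ is $\alpha$-regular for some $\alpha>0$.
\item[A5)] The long run covariance $C$ is $\kappa$-regular for some $\kappa>0$.
\end{enumerate}
\end{assumption}

Under A1) and A2) the limit $C$ always exists, see Lemma \ref{Lem:Blocks}.

\begin{theorem}
\label{Thm:Main}\leavevmode
\begin{enumerate}
\item[i)] Assumptions A1), A2) and A5) imply the strong invariance principle.
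\item[ii)] Assumptions A1) to A4) and the strong invariance principle imply A5).
\end{enumerate}
\end{theorem}

\textbf{Discussion of the Assumptions}
Condition A5) moves the smoothness requirement to the Gaussian law that appears in the conclusion. It follows from A4), for any $\alpha>0$, if $C(l,l)$ is at most a constant times $T_{\epsilon_1}(l,l)$ for all $l$ (use Lemma \ref{Lem:Haar}). This covers independent and $m$-dependent data, and more generally summable maximal correlations. Polynomial $\beta$-mixing does not give such a bound, since fine details of the curves may be rare and yet very persistent.

\section{Sufficiency of the Original Assumptions}
\label{sec3}

\begin{theorem}
\label{Thm:Sharp}
Fix $\delta>0$, $\tau\in(1/(2+2\delta),1/2)$ and $\alpha>0$.
\begin{enumerate}
\item[i)] If $\alpha>1/4-\tau/2$, then A1) to A4) imply A5), and hence the strong invariance principle.
\item[ii)] If $\alpha\le1/4-\tau/2$, there is a sequence that satisfies A1) to A4) with these parameters but not the strong invariance principle. If the inequality is strict, no Gaussian law on $L^1$ has the long run covariance of this sequence.
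\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item[i)] The original statement is thus correct whenever $\alpha\ge1/4$. It is correct for every $\alpha>0$ if $\beta(k)$ decays faster than any power, since $\tau$ can then be taken arbitrarily close to $1/2$.
\item[ii)] The null limit of the cusum process in Corollary 3.1 of \cite{Bastian2025} follows from \eqref{sip} by Brownian scaling, so it is valid under A1), A2) and A5). It also needs more than A1) to A4), because by part ii) the limiting process may not exist. We do not examine the bootstrap results of that paper.
\end{enumerate}
\end{remark}

\section{Proofs}
\label{sec4}

Throughout, $p=2+\delta$ and $r=1/(1/2-\tau)>2$. The symbol $\lesssim$ hides constants that do not depend on the running indices. We extend $(\epsilon_i)$ to a stationary sequence indexed by $\mathbb{Z}$, which leaves $\beta(k)$ unchanged, and put $\F_n=\sigma(\epsilon_i:i\le n)$.

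\subsection{Some Facts about Couplings and Dyadic Averages}

We use four classical facts.
\begin{enumerate}
\item[F1)] \emph{Maximal coupling} (\citealp{Goldstein1979}; \citealp[Section 4.4]{Berbee1979}). On an extension of the probability space there is a copy $(\epsilon_i^*)_{i\ge1}$ of $(\epsilon_i)_{i\ge1}$ that is independent of $\F_0$ and satisfies $\p(\epsilon_k\ne\epsilon_k^*)\le\beta(k)$ for all $k\ge1$.
\item[F2)] \emph{Transfer} \citep[Theorem 6.10]{Kallenberg2002}. Let $V',W'$ take values in Polish spaces, let $V$ have the law of $V'$, and let $U$ be uniform on $[0,1]$ and independent of $V$. Then $(V,\phi(V,U))$ has the law of $(V',W')$ for some measurable $\phi$. In each application we take a new $U$, independent of everything constructed before.
\item[F3)] \emph{Kantorovich--Rubinstein duality} \citep[Theorem 11.8.2]{Dudley2002}. For integrable $V,W$ in $L^1$, the minimum of $\E\norm{V-W}_1$ over all couplings equals the supremum of $\E f(V)-\E f(W)$ over all $1$-Lipschitz $f:L^1\to\R$.
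\item[F4)] \emph{Gaussian laws} \citep{Bogachev1998}. A centered Gaussian law on $L^1$ has all moments and is the law of $B(1)$ for a Brownian motion $B$ with continuous paths. By Doob's inequality, $[\sup_{t\le n}\norm{B(t)}_1]_q\lesssim\sqrt n$ for each $q>1$.
\end{enumerate}

Let $P_j$ replace a function by its averages over the dyadic intervals of length $2^{-j}$. Then $P_j$ is a contraction and $P_jf\to f$ in $L^1$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$. For $j\ge1$, let $I$ run over the left halves of the dyadic intervals of length $2^{1-j}$. Then
\begin{equation}
\label{haar}
 \norm{D_jf}_1=\sum_I\Big|\int_I\big(f(x)-f(x+2^{-j})\big)dx\Big|\le\min\big\{\norm{f}_1,\ \norm{f-f(\cdot+2^{-j})}_1\big\}.
\end{equation}
Writing $e_{j,x}$ for the functional $f\mapsto D_jf(x)$, we define for a covariance $T$
\[
 s_j(T)=\int_0^1T(e_{j,x},e_{j,x})^{1/2}dx .
\]

\begin{Lemma}
\label{Lem:Haar}
Let $X$ be centered with $[X]_2<\infty$ and covariance $T$.
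\begin{enumerate}
\item[a)] $[D_jX]_2\le s_j(T)$. If $X$ is Gaussian, then $\E\norm{D_jX}_1=\sqrt{2/\pi}\,s_j(T)$.
\item[b)] If $T$ is $\kappa$-regular, then $s_j(T)\lesssim2^{-\kappa j}$.
\item[c)] If $s_j(T)\lesssim2^{-\kappa j}$ and $0<\kappa<1$, then $T$ is $\kappa$-regular.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part a) follows from Minkowski's integral inequality and Fubini's theorem. For b) apply a) and \eqref{haar} to $G\sim\Nor(0,T)$.

Part c) is not needed for \eqref{sip}. To prove it, take jointly Gaussian step functions $(G_j)_{j\ge0}$ with the same means and covariances as the finite dimensional variables $(D_jX)_{j\ge0}$. By a), $G=\sum_jG_j$ converges in mean square. It is Gaussian with covariance $\lim_jT_{P_jX}=T$. Every $f$ in the range of $P_j$ satisfies $\norm{f-f(\cdot+y)}_1\le2\min(1,2^jy)\norm{f}_1$, as one checks on the indicators of the $2^j$ intervals. Hence $[G-G(\cdot+y)]_2\lesssim\sum_j\min(1,2^jy)2^{-\kappa j}\lesssim y^\kappa$.
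\end{proof}

By a) and b), under A5) every centered, square integrable $X$ with covariance $mC$ satisfies
\begin{equation}
\label{tail}
 [X]_2\lesssim\sqrt m,\qquad [X-P_jX]_2\le\sum_{i>j}[D_iX]_2\lesssim\sqrt m\,2^{-\kappa j}.
\end{equation}

\subsection{Theorem \ref{Thm:Main} i): The strong invariance principle}
\label{sec42}

By A2) we have $\beta(k)^{1/2-1/p}\lesssim k^{-r/2}$. As $r>2$, we can fix $q$ with $2<q<\min(3,p)$ and $\sum_k\beta(k)^{1/q-1/p}<\infty$.

\begin{Lemma}
\label{Lem:Blocks}
Under A1) and A2) the limit $C$ exists, and there is a constant $K$ with the following property. For any integers $0=t_0<t_1<\dots$ there are, on an extension of the probability space, independent centered variables $Y_i$ with covariance $(t_i-t_{i-1})C$ such that
\[
 [S_{t_i}-S_{t_{i-1}}-Y_i]_q\le K\qquad\text{for all }i.
\]
\end{Lemma}

\begin{proof}
By F1) and H\"older's inequality,
\[
 R:=\sum_{k\ge1}[\epsilon_k-\epsilon_k^*]_q\le2[\epsilon_1]_p\sum_{k\ge1}\beta(k)^{1/q-1/p}<\infty .
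\]
Since $\E[\epsilon_k|\F_0]=\E[\epsilon_k-\epsilon_k^*|\F_0]$, the series $Z_n=\sum_{k>n}\E[\epsilon_k|\F_n]$ converges and $[Z_n]_q\le R$. The sequence $M_n=S_n+Z_n-Z_0$ is a martingale with stationary increments, so $T_{M_n}=nT_{M_1}$. As $[S_n-M_n]_q\le2R$, the limit $C$ exists and equals $T_{M_1}$.

Fix $i$ and let $m=t_i-t_{i-1}$. By F2) there is a function $V_i$ of $(\epsilon_k)_{k\le t_i}$ and a new uniform variable $U_i$ such that
\[
 \big((\epsilon_{t_{i-1}+k})_{k\le m},\,V_i\big)\overset{d}{=}\big((\epsilon_k)_{k\le m},\,\epsilon_1^*+\dots+\epsilon_m^*\big).
\]
Thus $V_i$ has the law of $S_m$, is independent of $\F_{t_{i-1}}$, and $[S_{t_i}-S_{t_{i-1}}-V_i]_q\le R$. The vector $(U_1,\dots,U_{i-1})$ is independent of the pair $((\epsilon_k)_k,U_i)$. So $V_i$ is even independent of $\F_{t_{i-1}}\vee\sigma(U_1,\dots,U_{i-1})$, and in particular of $(V_1,\dots,V_{i-1})$. Now use F2) again to get a function $Y_i$ of $V_i$ and a new uniform variable with $(V_i,Y_i)\overset{d}{=}(S_m,M_m)$. The claim holds with $K=3R$.
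\end{proof}

For the rest of this subsection we grant A1), A2) and A5).

\begin{Lemma}
\label{Lem:Max}
The maximum $A_n=\max_{k\le n}\norm{S_k}_1$ satisfies $[A_n]_q\lesssim\sqrt n$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{Lem:Blocks} with $t_i=in$. For $x,y\ge0$ we have $x+y=\max(x,y)+\min(x,y)\le(x^q+y^q)^{1/q}+\sqrt{xy}$. Using this for the independent variables $\norm{Y_1}_1$ and $\norm{Y_2}_1$, and then $q/2\le2$ and \eqref{tail}, we get
\[
 [S_{2n}]_q\le2K+2^{1/q}([S_n]_q+K)+\big([Y_1]_{q/2}[Y_2]_{q/2}\big)^{1/2}\le2^{1/q}[S_n]_q+O(\sqrt n).
\]
Since $2^{1/q}<\sqrt2$, iteration gives $[S_n]_q\lesssim\sqrt n$ along the powers of two. Next, $A_{2n}\le\max(A_n,A_n')+\norm{S_n}_1$, where $A_n'=\max_{k\le n}\norm{S_{n+k}-S_n}_1$ has the law of $A_n$. Hence $[A_{2n}]_q\le2^{1/q}[A_n]_q+O(\sqrt n)$ along the powers of two, and the same iteration applies. Monotonicity of $A_n$ gives the bound for all $n$.
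\end{proof}

\begin{Lemma}
\label{Lem:Lind}
Let $\xi_1,\dots,\xi_k$ be independent and centered, with covariance $C$ and $[\xi_i]_q\lesssim1$. Their sum $W$ can be coupled with $\Gamma\sim\Nor(0,kC)$ so that
\[
 \E\norm{W-\Gamma}_1\lesssim k^{1/2-c},\qquad c=\frac{\kappa}{1+\kappa}\Big(\frac12-\frac1q\Big).
\]
\end{Lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz and write $\Gamma=\eta_1+\dots+\eta_k$ with independent $\eta_i\sim\Nor(0,C)$ that are independent of the $\xi_i$. Put $N=2^j$ and identify the range of $P_j$ isometrically with $\R^N$ under the $\ell^1$ norm. On this space let $g=f*\varphi$, where $\varphi$ is the density of $\Nor(0,h^2\mathrm{Id})$ and $h=k^{1/q}$. Then $|g-f|\le hN$.

The Euclidean norm is at most the $\ell^1$ norm, so the derivatives of $g$ in a direction $v$ satisfy
\[
 |\partial_v^ig|=|\partial_vf*\partial_v^{i-1}\varphi|\le\norm{v}_1\int|\partial_v^{i-1}\varphi|\lesssim h^{1-i}\norm{v}_1^i,\qquad i=2,3,
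\]
with absolute constants. Therefore $g(x+v)$ differs from its second order Taylor polynomial at $x$ by at most a constant times $\min(h^{-1}\norm{v}_1^2,h^{-2}\norm{v}_1^3)\le h^{1-q}\norm{v}_1^q$.

In $\E g(P_jW)$ replace $\xi_i$ by $\eta_i$, one index at a time. Means and covariances agree, so only the Taylor remainders contribute and each step costs $O(h^{1-q})$. Adding the projection error \eqref{tail} and the smoothing error, we obtain
\[
 |\E f(W)-\E f(\Gamma)|\lesssim\sqrt k\,N^{-\kappa}+hN+kh^{1-q}\lesssim\sqrt k\,N^{-\kappa}+k^{1/q}N .
\]
Choose $j$ with $k^{c/\kappa}\le N<2k^{c/\kappa}$ and apply F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main} i)]
Fix an integer $a\ge2/c$ and put
\[
 k_\ell=\ell^a,\qquad m_\ell=k_\ell^3,\qquad n_\ell=m_1+\dots+m_\ell,\qquad n_0=0 .
\]
Cut each interval $(n_{\ell-1},n_\ell]$ into $k_\ell$ blocks of length $k_\ell^2$, and apply Lemma \ref{Lem:Blocks} once to the resulting partition of the time axis. For the blocks of the $\ell$-th interval, the variables $Y_i/k_\ell$ have covariance $C$. Their $q$-th moments are uniformly bounded by Lemma \ref{Lem:Max}. Applying Lemma \ref{Lem:Lind} and F2) to each interval and multiplying by $k_\ell$, we obtain independent variables $\Gamma_\ell\sim\Nor(0,m_\ell C)$ with
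\[
 \E\norm{S_{n_\ell}-S_{n_{\ell-1}}-\Gamma_\ell}_1\lesssim k_\ell+k_\ell^{3/2-c}\lesssim\ell^{-2}\sqrt{m_\ell}.
\]
Hence $\sum_\ell m_\ell^{-1/2}\norm{S_{n_\ell}-S_{n_{\ell-1}}-\Gamma_\ell}_1$ is almost surely finite. By F4) and F2) there is a Brownian motion $B$ with covariance $C$ and $B(n_\ell)-B(n_{\ell-1})=\Gamma_\ell$ for all $\ell$. As $m_\ell$ increases,
\[
 \norm{S_{n_\ell}-B(n_\ell)}_1=O(\sqrt{m_\ell})\qquad\text{almost surely.}
\]
It remains to control
\[
 \omega_\ell=\sup_{n_{\ell-1}\le t\le n_\ell}\big(\norm{S_t-S_{n_{\ell-1}}}_1+\norm{B(t)-B(n_{\ell-1})}_1\big).
\]
Lemma \ref{Lem:Max} and F4) give $[\omega_\ell]_q\lesssim\sqrt{m_\ell}$. For $b\in(1/q,1/2)$ the probabilities $\p(\omega_\ell>\ell^b\sqrt{m_\ell})\lesssim\ell^{-bq}$ are therefore summable. Any $t\in[n_{\ell-1},n_\ell]$ with $\ell\ge2$ is of exact order $\ell m_\ell=\ell^{3a+1}$. So by the Borel--Cantelli lemma, almost surely
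\[
 \norm{S_t-B(t)}_1=O(\ell^b\sqrt{m_\ell})=O\big(t^{1/2-(1/2-b)/(3a+1)}\big).
\]
This gives \eqref{sip} for every $0<\gamma<(1/2-b)/(3a+1)$.
\end{proof}

\subsection{Theorem \ref{Thm:Main} ii): Necessity of A5)}

\begin{proof}
We may assume $\gamma<1/2$. Let $n=\lceil2^{\alpha j}\rceil$. By A4) and Lemma \ref{Lem:Haar}, $\E\norm{D_jS_n}_1\le ns_j(T_{\epsilon_1})\lesssim1$. Since $D_j$ is a contraction, \eqref{sip} and Markov's inequality give
\[
 \p\big(\norm{D_jB(n)}_1>2n^{1/2-\gamma}\big)\to0\qquad\text{as }j\to\infty .
\]
On the other hand, Lemma \ref{Lem:Haar} a) and the Paley--Zygmund inequality $\p(Z\ge\E Z/2)\ge(\E Z)^2/(4\E Z^2)$ give
\[
 \p\big(\norm{D_jB(n)}_1\ge\sqrt n\,s_j(C)/3\big)\ge1/(2\pi).
\]
Hence $s_j(C)\le6n^{-\gamma}\le6\cdot2^{-\alpha\gamma j}$ for large $j$. Lemma \ref{Lem:Haar} c) with $X=B(1)$ yields A5).
\end{proof}

\subsection{Theorem \ref{Thm:Sharp} i): Above the threshold}

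Here and in the next subsection let
\[
 \rho=\frac{1+2\alpha}{1+r},\qquad\theta=\alpha-\frac\rho2=\frac{2\alpha r-1}{2(1+r)} .
\]
Note that $\theta$ has the sign of $\alpha-(1/4-\tau/2)$.

\begin{proof}
Fix $j$ and put $v_k(x)=\E[D_j\epsilon_0(x)D_j\epsilon_k(x)]$. For $k\ge1$ we may replace $\epsilon_k$ by $\epsilon_k-\epsilon_k^*$ in this expectation. Since $\norm{D_jf}_\infty\le2^j\norm{f}_1$ and $\norm{D_jf}_1\le\norm{f}_1$, H\"older's inequality gives
\[
 \int_0^1|v_k(x)|dx\le2^j\,\E\big[\norm{\epsilon_0}_1\norm{\epsilon_k-\epsilon_k^*}_1\big]\lesssim2^j\beta(k)^{\delta/p}.
\]
Also $|v_k|\le v_0$, so $C(e_{j,x},e_{j,x})\le3Lv_0(x)+2\sum_{k>L}|v_k(x)|$ for every $L\ge1$. Take square roots and integrate. By Jensen's inequality, Lemma \ref{Lem:Haar} b), A4) and A2),
\[
 s_j(C)\lesssim\sqrt L\,s_j(T_{\epsilon_1})+\Big(2^j\sum_{k>L}\beta(k)^{\delta/p}\Big)^{1/2}\lesssim\sqrt L\,2^{-\alpha j}+(2^jL^{-r})^{1/2}.
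\]
For $L=2^{\rho j}$ both terms equal $2^{-\theta j}$, and $\theta>0$. Lemma \ref{Lem:Haar} c), applied to the variable $M_1$ from the proof of Lemma \ref{Lem:Blocks}, yields A5).
\end{proof}

\subsection{Theorem \ref{Thm:Sharp} ii): The counterexample}

Markov chains with rare but long visits, and sums of independent such chains, are a familiar source of counterexamples under mixing; see \cite{Doukhan1994} and \citet[Volume 3]{Bradley2007}. We place one chain on each dyadic scale.

\begin{proof}
\textbf{Construction.} For $j\ge1$ and a constant $\lambda\in(0,1)$ to be chosen, put
\[
 u_j=2^{-\rho j},\qquad w_j=(\lambda j^{-2}u_j^{1+r})^{p/\delta},\qquad z_j=j^{-2}w_j^{-1/p}.
\]
Consider the $2^{j-1}$ Haar functions $\psi_I=2^{j-1}(\mathbf 1_I-\mathbf 1_{I+2^{-j}})$, with $I$ as in \eqref{haar}. Each has norm one. Let $Q_j$ be the law that gives mass $1-w_j$ to the zero function and spreads mass $w_j$ evenly over the functions $\pm z_j\psi_I$.

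Let $(\xi_{j,i})_{i\in\mathbb{Z}}$ be the stationary Markov chain that at each step keeps its value with probability $1-u_j$, and otherwise draws a new value from $Q_j$. Take these chains independent and set
\[
 \epsilon_i=\sum_{j\ge1}\xi_{j,i}.
\]
As $\sum_jw_j<\infty$, almost surely only finitely many terms are nonzero. The sequence is strictly stationary with symmetric marginal law, $D_0\epsilon_i=0$ and $D_j\epsilon_i=\xi_{j,i}$.

\textbf{Assumption A1).} We have $[\epsilon_1]_p\le\sum_jz_jw_j^{1/p}=\sum_jj^{-2}<\infty$.

\textbf{Assumption A2).} The vector of all the chains is a stationary Markov chain. So $\beta(k)$ is at most the total variation distance between the joint law of its states at times $0$ and $k$ and the product of their laws. This distance is subadditive over independent coordinates. The law of $(\xi_{j,0},\xi_{j,k})$ is a mixture of $Q_j\otimes Q_j$ and the law of $(\xi_{j,0},\xi_{j,0})$, the latter with weight $(1-u_j)^k$. Both components give mass at least $1-2w_j$ to $(0,0)$. Hence $\beta(k)\le\sum_j2w_je^{-ku_j}$, and since $\delta/p<1$,
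\[
 \sum_kk^r\beta(k)^{\delta/p}\le\sum_j(2w_j)^{\delta/p}\sum_kk^re^{-ku_j\delta/p}\lesssim\sum_jw_j^{\delta/p}u_j^{-1-r}=\lambda\sum_jj^{-2}.
\]
The hidden constant does not depend on $\lambda$. Choose $\lambda$ so that the left hand side is at most one. Then also $\beta(k)\le k^{-r(1+2/\delta)}$, so A2) holds with $\nu=r-1$.

\textbf{Assumptions A3) and A4).} For almost every $x$,
\[
 \E[\xi_{j,1}(x)^2]=2^{j-1}z_j^2w_j=\tfrac\lambda2\,j^{-6}2^{-2\alpha j},
\]
and so this number equals $s_j(T_{\epsilon_1})^2$. Summing over $j$ gives A3). Lemma \ref{Lem:Haar} c) gives A4), because $\alpha<1/4$.

\textbf{Failure of the conclusion.} The real sequence $(\xi_{j,i}(x))_i$ has autocorrelation $(1-u_j)^k$ at lag $k$. Therefore
\[
 s_j(C)^2=\frac{2-u_j}{u_j}\,s_j(T_{\epsilon_1})^2\ge\tfrac\lambda2\,j^{-6}2^{-2\theta j}.
\]
As $\theta\le0$, this does not decay geometrically. By Lemma \ref{Lem:Haar} b) condition A5) fails, and by Theorem \ref{Thm:Main} ii) so does the strong invariance principle. If $\theta<0$, then $s_j(C)\to\infty$. A variable $G\sim\Nor(0,C)$ in $L^1$ would satisfy $\sqrt{2/\pi}\,s_j(C)=\E\norm{D_jG}_1\le\E\norm{G}_1<\infty$ for all $j$, so none exists.
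\end{proof}

\begin{remark}
The example locates the gap in the proof of Theorem 2.2 of \cite{Bastian2025}. That proof needs the bound $n^{-1}\E[l(S_n)^2]\lesssim\E[l(\epsilon_1)^2]$ uniformly over the functionals $l(f)=\int_0^1g(x)(f(x)-f(x+y))dx$ with $g\in L^\infty$. For $y=2^{-j}$ and $g=\mathbf 1_I$, with $I$ as in \eqref{haar}, the functional $l$ is a Haar coefficient. In our example the ratio of the two sides then tends to $(2-u_j)/u_j$ as $n\to\infty$, which is unbounded in $j$.
\end{remark}

\end{document}
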